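# Exact Stabilization via Constant-Leaf Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision tree policies have been certified stable by placing linear controllers at their leaves. We ask whether an ordinary tree, with axis-aligned tests and constant actions, can drive a continuous-time plant exactly to its goal. Near the goal such a tree sees only the signs of the state variables, has no memory, and cannot reduce its actions gradually. We show that this is usually enough. Almost every linear plant with $n$ states and at least two actuators is exponentially stabilized by a tree with $4n-2$ leaves, and some of these plants need at least $n+1$ leaves. With one actuator, there is an open set of controllable plants that no finite tree stabilizes. Cart-pole has one actuator, but an explicit 15-leaf tree with one small parameter asymptotically stabilizes its exact nonlinear dynamics.

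## 1 Introduction

Decision trees are attractive as control policies because one can prove things about them. Bastani, Pu and Solar-Lezama [1] extract trees from trained policies and verify correctness, robustness and stability. They verify the first two properties for trees with a constant action at each leaf. For stability, the policy class changes. Their constant-leaf cart-pole tree earns a perfect reward but is not stable, so they put linear controllers at the leaves and certify the leaf containing the goal. The branching of the tree plays no part in that stabilization.

We ask whether this change was necessary: *can a finite tree with constant leaves be asymptotically stabilizing?* The answer would seem to be no, except for special plants. Close to the origin, every test with a nonzero threshold has a fixed outcome, so the policy is constant on each orthant. Yet stabilizing a plant normally requires comparing the magnitudes of different state variables.

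Our approach is to let the plant make these comparisons. The tree sustains a fast oscillation whose amplitude is proportional to the current error. The times at which the coordinates change sign then depend on their magnitudes, and the average of the oscillation acts as a linear feedback. Our contributions are:

- We construct a tree of linear size that exponentially stabilizes almost every plant with two or more actuators. For linear plants, its region of attraction can be made arbitrarily large.
- We show that neither the linear size nor the second actuator can be dispensed with.
- We give a constant-leaf tree that asymptotically stabilizes cart-pole, with no Taylor approximation of the dynamics.

**Related work.** Later work on tree controllers addresses compact representation [2] and safety verification in continuous time [3]. In quantized control, finite static quantizers typically give convergence to a neighborhood of the goal [4, 5]. Exact convergence is obtained with infinitely many levels [6] or with a zoom variable stored in the controller [7]. Our oscillation can be viewed as a zoom variable stored in the plant.

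Relay and sliding-mode controllers converge exactly using finitely many actions [8, 9], but they switch on specially designed oblique surfaces. The closest results using only coordinate signs are Levant's twisting controller for second-order systems [10] and sign controllers for third-order systems [11, 12]. We know of no such result for generic plants of arbitrary dimension, or for cart-pole.

We borrow several ideas. That an oscillation can linearize a relay is the classical principle of dither and of self-oscillating loops [13, 14]. The vector $c$ below comes from standard sliding-surface design [8]. Our cart-pole tree is a twisting oscillator with additional gains, which we analyze in the coordinates of Olfati-Saber [15].

## 2 Policy Construction

We describe a tree for plants with two actuators, and then state its guarantees and limits. Proofs are in Appendix A.

**Problem formulation.** Consider a plant
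$$\dot s=f_0(s)+G(s)a,\qquad s\in\mathbb R^n,\quad a\in\mathbb R^m,\quad n\ge2,$$
where $f_0$ and $G$ are $C^1$ and $f_0(0)=0$. Let $A=Df_0(0)$ and $B=G(0)$. A *tree* $\pi$ has finitely many tests $s_i\le\tau$ or $s_i<\tau$, and a constant action at each leaf.

A *solution* is an absolutely continuous function satisfying the equation with $a=\pi(s)$ at almost every time. These are Carathéodory solutions, used for discontinuous feedback in, e.g., [16]. We say $\pi$ *stabilizes* the plant if, for initial states near $0$:

1. solutions exist, and every solution extends to $[0,\infty)$;
2. $\sup_t|s(t)|\to0$ as $s(0)\to0$, uniformly over solutions;
3. every solution converges to $0$.

We also consider Filippov solutions [17], which may use convex combinations of the adjacent actions on the boundary between leaves.

Take $m=2$; any further actuators can be left unused. We make two assumptions.

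**(H1)** Any two rows of $B$ are linearly independent.

**(H2)** The matrix $\begin{pmatrix}zI-A&B\\ e_n^\top&0\end{pmatrix}$ has rank $n+1$ whenever $\operatorname{Re}z\ge0$.

The second says that the linearized plant remains stabilizable when one actuator is spent on holding $s_n$ at zero. Let $d=n-1$.

**Lemma 2.1.** *Assume (H1) and (H2). After a linear change of actions and a rescaling and permutation of coordinates, the state is $(x,q)\in\mathbb R^d\times\mathbb R$ and the rows of $B$ are $(1,b_1),\dots,(1,b_d),(0,1)$, with $b_1<\dots<b_d$. Moreover, there is $c\in\mathbb R^d$ such that:*

1. *$c^\top\mathbf 1=1$, $c^\top b=0$, and $S_j:=\sum_{i>j}c_i-\sum_{i\le j}c_i\neq0$ for $0\le j\le d$.*
2. *For $p=c^\top x$ and $w=x-p\mathbf 1-qb\in\ker c^\top$, the linearized dynamics give $\dot w=Fw+g_1p+g_2q$, with $F$ Hurwitz on $\ker c^\top$.*

These changes preserve the class of trees. It would suffice to hold $p$ and $q$ at zero, but a tree cannot test $p$. We instead make both nearly zero on average.

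**The sawtooth tree.** Set
$$\Gamma=\sum_i|c_i|,\qquad \beta=1+2\max_i|b_i|,\qquad \rho=\frac{10^{-3}}{\Gamma\beta},$$
$$S_j'=\sum_{i>j}c_ib_i-\sum_{i\le j}c_ib_i,\qquad \mu_j=\frac{\rho S_j}{1+\rho S_j'}.$$
Let $j(x)\in\{0,\dots,d\}$ be the largest $j$ with $x_1,\dots,x_j\le0$. For a small parameter $\gamma>0$ and large parameters $\Lambda,M$, define $\pi(0)=0$ and otherwise
$$
\pi(x,q)=\begin{cases}
(1,\,-\gamma/(4\Lambda))&\text{if } q\le0\text{ and all }x_i\le0,\\
(1,\,\gamma/\Lambda)&\text{if } q\le0\text{ and all }x_i>0,\\
(1,\,-\gamma)&\text{in all other cases with } q\le0,\\
(-M,\,M\mu_{j(x)})&\text{if } q>0.
\end{cases}
$$
This takes $2d$ leaves for $q\le0$, another $d+1$ for $q>0$, and $n$ more to recognize the origin, for a total of $4n-2$.

While $q\le0$, the $x_i$ rise together. The time during which their signs disagree measures the size of $w$, and this sets the next amplitude. While $q>0$, the $x_i$ fall quickly, and the slopes $\mu_j$ are chosen so that this return sends $p$ to $-p$. Thus $p$ traces a sawtooth centered at zero.

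**Theory.** Our main result is the following.

**Theorem 2.2.** *Assume (H1) and (H2). There are $\gamma,\Lambda,M$ such that, for all small $\lambda>0$, the tree $\lambda\pi$ stabilizes the plant. For initial states near $0$:*

1. *Every solution satisfies $|s(t)|\le Ce^{-\alpha t}|s(0)|$, for constants $C,\alpha>0$.*
2. *For almost every initial state, the solution has locally finitely many switches and is the only Filippov solution, for as long as it is nonzero.*

*If the plant is linear, every $\lambda>0$ works, and the region of attraction contains a ball of radius proportional to $\lambda$.*

The assumptions are generic, and the size is optimal up to a factor of four.

**Theorem 2.3.** *(H1) and (H2) hold for all $(A,B)$ outside a proper algebraic set. For every $n\ge2$, some linear plant satisfying them has no stabilizing tree with fewer than $n+1$ leaves.*

In contrast, one actuator does not suffice, even if sliding is allowed and a null set of initial states is ignored.

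**Theorem 2.4.** *Consider $\dot s=As+ba$ with $a\in\mathbb R$. Suppose $D=\operatorname{diag}(b)$ is invertible and $\|D^{-1}AD-I\|_\infty<1/2$. For every tree, there are a neighborhood $U$ of $0$ and a nonempty open cone such that all solutions and all Filippov solutions starting in their intersection leave $U$.*

These plants form an open set, and almost all of them are controllable. So two is exactly the number of actuators needed for trees to stabilize almost every linear plant.

## 3 Cart-Pole

In this section, we return to the example of [1]. It has one actuator, but that actuator controls an acceleration, which leaves room for a fast oscillation.

**Dynamics.** Let $x,v$ be the position and velocity of the cart, and let $\theta,\omega$ be the angle from upright and angular velocity of the pole. Under a force $a$,
$$
(m_c+m_p)\dot v+m_pl(\dot\omega\cos\theta-\omega^2\sin\theta)=a,\qquad
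L\dot\omega+\dot v\cos\theta=g\sin\theta. \tag{1}
$$
All constants are positive and $(m_c+m_p)L>m_pl$. The standard benchmark has $L=4l/3$.

**The policy.** Fix any force scale $\lambda>0$. Apply $a=\lambda k\operatorname{sgn}\theta$, where $k$ is determined by comparing signs with that of $\theta$, and zero counts as negative.

| sign of $\omega$ | sign of $x$ | sign of $v$ | $k$ |
|---|---|---|---|
| same | same | either | $\sigma$ |
| same | opposite | either | $1$ |
| opposite | same | either | $15$ |
| opposite | opposite | same | $1/4$ |
| opposite | opposite | opposite | $\sigma$ |

This takes ten leaves. Five more recognize the origin, where $a=0$.

The first four rows make the pole vibrate with an amplitude proportional to the position error and an average lean toward the goal. This acts as a spring. The last row makes the pole linger at whichever end of its swing opposes the slow drift. This acts as a damper.

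**Theorem 3.1.** *There is an absolute constant $\sigma_0>0$ such that this tree stabilizes (1) whenever $0<\sigma\le\sigma_0$. Near the origin, every solution satisfies*
$$|x|+|\theta|=O(t^{-2}),\qquad |v|+|\omega|=O(t^{-1}).$$
*If $(\theta,\omega)\ne(0,0)$ initially, the solution has locally finitely many switches and is the only Filippov solution, for as long as it is nonzero.*

Some restriction on initial states is unavoidable for Filippov solutions.

**Theorem 3.2.** *No tree makes the origin of (1) asymptotically stable with respect to all Filippov solutions.*

## 4 Conclusion

Constant leaves suffice for exact stability, both for cart-pole and for almost every plant with two actuators. The price is a switching rate that grows without bound as the state approaches the goal. Our theorems concern continuous time, and we have not quantified the error caused by a fixed sampling period. We have also not computed $\sigma_0$ or the region of attraction for cart-pole. It remains open whether cart-pole can be stabilized exponentially by a tree, or stabilized using only the two forces $\pm1$ of [1].

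## Appendix A: Proofs

We use the following lemma to start solutions at certain boundary states.

**Lemma A.1.** *Let all thresholds of a tree be zero. Let $s^k$ be solutions on $[0,t_0]$ that stay in a compact set, with $s^k(0)\to s_0$. Suppose that:*

1. *for each $\tau>0$, the number of leaf changes in $[\tau,t_0]$ is bounded independently of $k$;*
2. *in this compact set, under any one of the actions used, each coordinate of a trajectory vanishes only at isolated times.*

*Then there is a solution on $[0,t_0]$ starting at $s_0$.*

*Proof.* By Arzelà–Ascoli and diagonalization, pass to a uniformly convergent subsequence whose switching times converge and whose sequence of leaves is eventually fixed on each $[t_0/i,t_0]$. Between consecutive limiting switches, the limit follows one leaf's action and lies in the closure of that leaf. By the second assumption, it lies in the leaf itself at almost every time. ∎

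### A.1 Proof of Lemma 2.1

Choose a basis of actions in which the last row of $B$ is $(0,1)$. By (H1), rescaling and sorting the other coordinates gives the stated rows. Put $\hat A_{ik}=A_{ik}-b_iA_{nk}$ for $i,k\le d$.

A left null vector of the matrix in (H2) has the form $(y,-y^\top b,t)$, where $y^\top\mathbf 1=0$, $y^\top\hat A=zy^\top$, and $t$ is determined by $y$. Thus the rank drops exactly at the uncontrollable modes of $(\hat A,\mathbf 1)$, and (H2) says that this pair is stabilizable.

Choose a row vector $K$ and a matrix $X\succ0$ such that $y^\top X(\hat A+\mathbf 1K)y<0$ for all $y\ne0$. Let
$$c=\frac{X\mathbf 1}{\mathbf 1^\top X\mathbf 1},\qquad \Pi=I-\mathbf 1c^\top,\qquad F=\Pi\hat A\big|_{\ker c^\top}.$$
For nonzero $w\in\ker c^\top$ we have $w^\top X\mathbf 1=0$, so $w^\top XFw<0$. Hence $F$ is Hurwitz. This persists under a small perturbation of $c$ within $c^\top\mathbf 1=1$, which makes every $S_j$ nonzero.

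A shear of the actions shifts all $b_i$ by a common constant and leaves $\Pi\hat A$ unchanged, so we can arrange $c^\top b=0$. Then $w=\Pi(x-qb)$, and differentiating gives the second claim. ∎

### A.2 Proof of Theorem 2.2

**Conventions.** Since $\pi$ depends only on signs, replacing $s$ by $s/\lambda$ gives
$$\dot s=As+B\pi(s)+e,\qquad |e|\le\nu|s|\quad\text{for }|s|\le1,$$
where $\nu\to0$ as $\lambda\to0$. For a linear plant $\nu=0$ for every $\lambda$, so the last claim of the theorem follows from the others.

We require
$$\gamma\le\rho,\qquad\Lambda\ge10\Gamma,\qquad\rho\Lambda(b_{i+1}-b_i)\ge5,\qquad M\ge1,\qquad\nu\le1.$$
Constants in $O(\cdot)$ may depend on $\gamma,\Lambda,M$, but not on $\nu$ or the state. The constant $C_0$ depends only on $A,B,c$ and may change from line to line.

Note that $\mu_0=\rho$, $\mu_d=-\rho$, and $0<|\mu_j|\le1.001\Gamma\rho$. In a small enough punctured ball, therefore:

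- each $\dot x_i$ is within $0.1\%$ of $1$ when $q\le0$, and within $0.1\%$ of $-M$ when $q>0$;
- $\dot q$ is within $0.1\%$ of the second component of $\pi$, which is nonzero.

We work in this ball. The estimates below show that solutions starting close enough to $0$ never leave it. We write $\approx$ for equality within $1\%$, and use the norm $\|w\|=\max_iw_i-\min_iw_i$ on $\ker c^\top$.

**Cycles.** Away from the origin, a solution has $q=0$ only on a null set of times. While $q\ge0$, all $x_i$ decrease and $j(x)$ is nondecreasing. This *upper pass* ends with $q=0$ and $\min_i x_i<0$. In the following *lower pass*, all $x_i$ increase, and $q$ has nominal slopes $-\gamma/(4\Lambda)$, $-\gamma$ and $\gamma/\Lambda$, in that order, with some stages possibly empty. It ends with $q=0$ and $\min_i x_i>0$, where the solution must cross upward.

A *cycle* starts at such a crossing and consists of an upper and a lower pass. Its *amplitude* is the initial value $P=\min_i x_i$. At that moment $\|s\|_\infty=P+\|w\|$. Each cycle has a bounded number of switches. From any state with $q\neq0$, a cycle starts within time $O(|s|)$.

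Primes will denote values at the start of the next cycle. Let $\overline w$ and $\underline w$ be the maximum and minimum of $\|w\|$ during a cycle.

**The upper pass.** When $\min_i x_i$ reaches zero, $q$ has risen to a value $Q\approx\rho P$, and $\max_i x_i\le\overline w+\beta Q$. While the signs of the $x_i$ disagree, $q$ therefore changes by at most
$$1.1\Gamma\rho(\overline w+\beta Q)\le1.1\Gamma\rho\,\overline w+0.002Q. \tag{2}$$
Once all $x_i$ are negative, $\dot q\approx-M\rho$. Also, any descent from $Q$ to $0$ takes time at least $Q/(1.1\Gamma\rho M)$. So at the end of the pass,
$$-\max_ix_i\le1.1P+2\Gamma\overline w,\qquad-\min_ix_i\ge P/(2\Gamma). \tag{3}$$

**The lower pass.** Let $t_1,t_2,t_3$ be the durations of its three stages. Since $q$ returns to zero,
$$P'\approx t_3,\qquad P'\approx t_1/4+\Lambda t_2,\qquad \max|q|\approx\gamma P'/\Lambda. \tag{4}$$
By (3), $t_1\le1.2P+3\Gamma\overline w$.

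If $t_1>0$, then $t_2\approx\max_ix_i-\min_ix_i$, evaluated at the end of the first stage. This spread differs from $\|w\|$ by at most $\beta|q|\le0.001t_1/\Lambda$. If $t_1=0$, then $t_2\approx-\min_ix_i$, evaluated at the start of the pass, and this lies in $[P/(2\Gamma),\overline w]$. In both cases,
$$\min\{2P,\ 0.9\Lambda\underline w\}\le P'\le0.4P+1.2\Lambda\overline w. \tag{5}$$
The durations of the two passes satisfy
$$0.9P'\le T_{\rm low}\le7P',\qquad T_{\rm up}\le6(P+P')/M. \tag{6}$$
Let $T=T_{\rm up}+T_{\rm low}$. Since $\dot w=O(|s|)$, throughout the cycle we have $|s|=O(P+\|w\|)$, and $w$ changes by $O(T(P+\|w\|))$.

**The amplitude locks to $\|w\|$.** Call a cycle *high* if $P>4\Lambda\|w\|$, *low* if $P<\Lambda\|w\|/2$, and *regular* otherwise.

For a high cycle, (5) gives $P'\le3P/4$. If all cycles are high, the solution reaches $0$ in time $O(|s(0)|)$.

During any other cycle, $\|w\|$ changes by a factor $1+O(T)$, so (5) gives
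$$\min\{2P,\ 0.8\Lambda\|w'\|\}\le P'\le4\Lambda\|w'\|.$$
Thus a regular cycle is followed by a regular cycle. A low cycle is followed by a regular cycle or by a low cycle of at least twice the amplitude.

By (6), the durations of the high and low cycles are bounded by geometric sums. The solution therefore reaches $0$ or becomes regular within time $O(|s(0)|)$, and it stays of size $O(|s(0)|)$ until then.

**Regular cycles reflect $p$.** In a regular cycle, (2) shows that $q\ge\rho\Lambda\|w\|/4$ during the part of the upper pass where the signs disagree. There,
$$x_{i+1}-x_i\ge(b_{i+1}-b_i)q-\overline w>0.$$
So throughout the upper pass, the nonpositive $x_i$ are exactly the first $j=j(x)$. Consequently $H=q+\rho\sum_ic_i|x_i|$ satisfies
$$\dot H=M\big(\mu_j(1+\rho S_j')-\rho S_j\big)+O(|s|)=O(|s|).$$
The pass starts with $H=\rho p$ and ends with $H=-\rho p$. It therefore sends $p$ to $-p+O(\|w\|^2)$.

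During the lower pass $\dot p=1+O(|s|)$, because $c^\top b=0$. Hence
$$\int_{\rm low}p\,dt=\tfrac12(p'^2-p^2)+O(\|w\|^3).$$

**Convergence.** In a regular cycle, (4) gives $|q|\le5\gamma\|w\|$ on the lower pass. On the upper pass, $|p|+|q|\le C_0\Lambda\|w\|$. By (6), $T_{\rm up}\le70T/M$ and $T\ge\|w\|$.

Put $\hat w=w-g_1p^2/2=w+O(\|w\|^2)$. Integrating the equation for $\dot w$ over the cycle gives
$$\big\|\hat w'-\hat w-TF\hat w\big\|\le\Big(C_0\gamma+C_0\frac{\Lambda}{M}+O(\nu+\|w\|)\Big)T\|w\|.$$
Choose $\gamma$ small, then $\Lambda$ as required above, then $M$ large, and finally $\nu$ and the ball small. The factor in parentheses can thus be made as small as we like.

If $V$ is a quadratic Lyapunov function for $F$, it follows that $V(\hat w')\le e^{-2\alpha T}V(\hat w)$ for some $\alpha>0$. Since $|s|=O(\|w\|)$ in regular cycles, this gives the exponential bound. Regular cycles cannot accumulate in finite time, because $T\ge\|w\|$ and $\dot w=O(\|w\|)$.

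Every nonzero solution has $q\neq0$ at a dense set of times. By continuity, the bound therefore also holds for solutions starting on $q=0$. In particular, no solution leaves the origin.

**Existence.** Concatenating passes constructs a solution from every nonzero state except those with $q=\min_ix_i=0$, and it continues any solution already under way. At an exceptional state $w\ne0$. Start instead from $(x+\delta\mathbf 1,0)$ and let $\delta\downarrow0$. Low amplitudes grow geometrically, so by (6) only boundedly many cycles meet any fixed interval $[\tau,t_0]$ with $\tau>0$. Lemma A.1 gives a solution.

**Filippov solutions.** Start with $q\neq0$. Until the solution meets
$$N=\{q=0,\ x_i=0\text{ for some }i\},$$
all adjacent vector fields cross each switching hyperplane it meets in the same direction. Until then it is the only Filippov solution.

Fix a finite sequence of leaves and switching hyperplanes. By transversality and the implicit function theorem, the trajectories that follow this sequence and end in $N$ are parametrized by a finite union of $C^1$ manifolds of dimension $n-1$. Their initial states form a null set. There are countably many such sequences, which proves the second claim. ∎

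### A.3 Proof of Theorem 2.3

Under (H1), the controllability determinant of $(\hat A,\mathbf 1)$, computed without sorting the coordinates, is a rational function of $(A,B)$. It is nonzero for $A=\operatorname{diag}(1,\dots,n)$, since $\hat A$ is then diagonal with distinct entries. By Appendix A.1, this proves the first claim.

For this $A$ and any $B$ satisfying (H1), suppose a tree never tests $s_k$. If $s(t)$ is a solution, then so is $s(t)+\delta e^{kt}e_k$ for every $\delta$. These cannot all converge. A stabilizing tree must therefore test all $n$ coordinates, so it has at least $n+1$ leaves. ∎

### A.4 Proof of Theorem 2.4

Rescale so that $b=\mathbf 1$ and $\delta:=\|A-I\|_\infty<1/2$. In a small cube $U$, the tree takes constant values $a_+$ and $a_-$ on the open positive and negative orthants. Remove the positive orthant from $U$ if $a_+<0$, and the negative orthant if $a_->0$. Call the remaining set $R$.

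If $U$ is small, $\min_i|s_i|$ strictly decreases inside a removed orthant. Hence a solution starting in $R$ stays in $R$ until it leaves $U$.

Let
$$W(s)=\max\{0,s_1,\dots,s_n\}-\min\{0,s_1,\dots,s_n\}\ge\|s\|_\infty.$$
Outside the two open orthants, $W=s_i-s_k$ for a largest coordinate $s_i$ and a smallest coordinate $s_k$. At almost every such time $\dot W=\dot s_i-\dot s_k$. The action cancels from this difference, so $\dot W\ge(1-2\delta)W$. In an orthant that was not removed, the action cannot decrease $W$, so $\dot W\ge(1-\delta)W$.

Thus $W$ grows exponentially in $R\setminus\{0\}$, whatever actions are used on the boundaries of leaves. Finally, $R$ contains all points of $U$ that have coordinates of both signs. ∎

### A.5 Proof of Theorem 3.1

**Coordinates.** Let $\varphi=L\int_0^\theta\sec u\,du$, $\xi=x+\varphi$ and $\eta=\dot\xi$. From (1),
$$\dot\eta=\tan\theta\,(g+L\omega^2\sec\theta),\qquad
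\ddot\varphi=-\frac{La}{(m_c+m_p)L-m_pl}+O_*(|\theta|).$$
In this proof, constants in $O(\cdot)$ are absolute. Constants in $O_*(\cdot)$ may depend on $\sigma$, $\lambda$ and the plant. The notation $o(\cdot)$ refers to the state tending to $0$ with all parameters fixed. We take $\sigma\le1/4$.

In suitable units of time and length,
$$\ddot\varphi=-k\operatorname{sgn}\varphi+O_*(|\varphi|),\qquad\dot\eta=\varphi\,\big(1+O_*(\varphi^2+\dot\varphi^2)\big). \tag{7}$$
The tree tests the signs of $\varphi$, $\dot\varphi$, $x=\xi-\varphi$ and $v=\eta-\dot\varphi$. Apart from ties, the closed loop is symmetric under $s\mapsto-s$, so statements made for $\xi>0$ have mirror images.

**Swings.** A *swing* is the motion between consecutive zeros of $\varphi$, which we call *crossings*. During a swing, $\dot\varphi$ and $v$ are strictly monotone. This also holds for Filippov solutions, since all forces on one side of $\varphi=0$ have the same strict sign. So a swing has a bounded number of switches, is uniquely determined, and ends with $\dot\varphi\neq0$.

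Let $E$ and $E'$ be the values of $\dot\varphi^2/2$ at the start and end of a swing. The swing lasts at least $\sqrt E$ and at most $O_*(\sqrt E)$, and $|\varphi|+\dot\varphi^2=O_*(E)$ throughout. Balancing work against kinetic energy gives three further facts near the origin.

**(S1)** *If $|\xi|\le X$ during the swing, then $E'\le E/3+16X$.* Beyond $|\varphi|=X$, the outward deceleration is $1$ and the return acceleration is at most $1/4$. Elsewhere the return acceleration is at most $15$. All three values hold up to a factor $1+o(1)$.

**(S2)** *If $\xi>0$ and $\varphi<\xi$ during two consecutive swings, then together they multiply $E$ by at least $14$.* The negative swing multiplies it by at least $(1-o(1))\sigma$, and the positive swing by $(15+o(1))/\sigma$.

**(S3)** *If $\xi>0$ during a positive swing that reaches $\varphi=\xi$, then $E'\ge14.5\min\xi$.* The last part of the return has $k=15$ and length at least $\min\xi$.

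Swings cannot accumulate at a finite time $t_*$ with $(\xi,\eta)\neq0$. Just before such a time we would have $|\varphi|=O((t_*-t)^2)<|\xi|$, so (S2) would contradict $E\to0$.

Now consider a nonzero initial state with $\varphi=\dot\varphi=0$. Replace $\dot\varphi(0)$ by a small $\delta>0$. On a fixed interval $(0,t_0]$ we have $|\varphi|\le\delta t+8t^2<|\xi|$. By (S2) the swing durations grow geometrically, so boundedly many swings meet any $[\tau,t_0]$ with $\tau>0$. Lemma A.1 gives a solution.

The force is nonzero away from the origin, so any solution from such a state has $(\varphi,\dot\varphi)\ne0$ at arbitrarily small times. From there it reaches a crossing with $0<E=O_*(|\varphi|+\dot\varphi^2)$ in time $o(1)$. It therefore suffices to study solutions starting at a crossing with $E>0$.

**The ideal cycle.** A *cycle* is a negative swing followed by a positive swing. Freeze $\xi=1$ and $\eta=0$, drop the error term in $\ddot\varphi$, and start with energy $e\in[14,200]$.

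The cycle consists of six parabolic arcs, with $k=1,\frac14,\sigma,1,\frac14,15$. Its turning points are $-e$ and $1+e/4-\sigma$. Its final energy is $e/16+15-\sigma/4$, so there is a periodic cycle at $e_*=16-4\sigma/15$. Let $-\kappa$ be the time average of $\varphi$ on this periodic cycle.

At $\sigma=0$, its negative swing lasts $12\sqrt2$ and has $\int\varphi\,dt=-128\sqrt2$. Its positive swing lasts less than $10$ and has $\varphi\le5$. Hence $4<\kappa<11$ for all sufficiently small $\sigma$. We use the slow energy
$$V=\eta^2+\kappa\xi^2.$$

**Lemma A.2.** *Let $r$ be small. Suppose a cycle starts with $r^{3/2}\le\xi\le r$, $|\eta|\le2r$ and $e:=E/\xi\in[14,200]$. Put $\delta=r/\sqrt\xi$. Then the duration of the cycle lies between two absolute positive multiples of $\sqrt\xi$, and $|\varphi|=O(\xi)$ throughout. Moreover, the next value of $e$ satisfies*
$$e'-e_*=(e-e_*)/16+O(\delta), \tag{8}$$
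*and for some $D\in[2,200]$,*
$$\int_{\rm cycle}\big(\varphi(t)+\kappa\xi(t)\big)\,dt=-\frac D\sigma\eta\xi+O\big(r\xi+|e-e_*|\xi^{3/2}\big). \tag{9}$$

*Proof.* Rescale length by the initial value of $\xi$ and time by $\sqrt\xi$. Let $h=\eta/\sqrt\xi$. We have $|h|\le2\delta$, $\delta\le r^{1/4}$ and $\xi=o(\delta)$. Over bounded rescaled times, the position threshold is therefore $1+O(\delta)$, the velocity threshold is $h+o(\delta)$, and the accelerations have errors $o(\delta)$.

The last row of the policy is used only just after a turning point, until $\dot\varphi$ reaches the velocity threshold. Call such an interval a *pause*. If $h\ge0$, there is a pause of duration $|h|/\sigma+o(\delta)$ at the negative turning point. If $h<0$, there is one of that duration at the positive turning point. Any other pause lasts $o(\delta)$.

During a pause, position changes by $O_*(\delta^2)=o(\delta)$ and velocity changes by $O(\delta)$. Deleting the pauses thus leaves the six ideal arcs, with perturbations of size $O(\delta)$. Each ideal arc ends transversally, uniformly for $e\in[14,200]$ and $\sigma\in[0,1/4]$. In particular, both crossings of $\varphi=1$ have speed greater than $1$. So the remaining duration, integral and final energy differ from their ideal values by $O(\delta)$, with absolute constants. This proves (8) and the bounds on duration and size.

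The ideal integral of $\varphi+\kappa$ vanishes at $e=e_*$, so it is $O(|e-e_*|)$. It remains to restore the pause. If $h\ge0$, the integrand there is $-D+o(1)$ with $D=e-\kappa$. If $h<0$, it is $D+o(1)$ with $D=1+e/4-\sigma+\kappa$. In both cases $D\in[2,200]$, and the pause contributes $-Dh/\sigma+o(\delta)$. Scaling back gives (9). ∎

**Lemma A.3.** *There is an absolute $\sigma_0>0$ with the following property. For $\sigma\le\sigma_0$ there is $T$ such that, for all small $r>0$, if a crossing at time $0$ has $V=r^2$ and $0<E\le100r$, then the first crossing after time $T$ has*
$$V\le r^2-r^{5/2},\qquad E\le100\sqrt V.$$
*Until then, $V=(1+o(1))r^2$ and $|\varphi|+\dot\varphi^2=O_*(r)$.*

*Proof.* Fix $T\ge4$. Constants in $O_*(\cdot)$ will not depend on $T$. Consider an interval $[0,t_1]$, with $t_1\le T+1$, on which $r^2/4\le V\le4r^2$. There $|\xi|\le r$ and $|\eta|\le2r$.

*Step 1: the amplitude settles.* Put $Z=|\xi|+r^{3/2}$. During a swing, $\xi$ changes by $O_*(r\sqrt E)$. If $E>100Z$, this change is $o(E)$, and (S1) gives $E'\le E/2$. If $E\le100Z$, the change is $o(Z)$, and (S1) gives $E'\le100Z'$.

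So after an initial segment of duration $O_*(\sqrt r)$, every crossing has $E\le100Z$, and $|\varphi|=O_*(Z)$. Throughout, $|\varphi|+\dot\varphi^2=O_*(r)$.

*Step 2: passages through $\xi=0$.* A *window* is a maximal interval on which $|\xi|<r^{3/2}$. In a window $|\eta|\ge r/3$, so it lasts $O(\sqrt r)$. Between two windows, $\eta$ must vanish. Since $\dot\eta=O_*(r)$, there are $O_*(T)$ windows.

*Step 3: the other intervals.* Remove the initial segment and the windows. Consider a remaining interval, say with $\xi>0$ and initial value $\xi_0$. All its crossings have $E\le200\xi$. By (S2), (S3) and a geometric sum of swing durations, within time $O_*(\sqrt{\xi_0})$ either the interval ends or a cycle starts with $e\in[14,200]$.

By (8), Lemma A.2 then applies to every later cycle in the interval. Index these cycles by $j$. Consecutive values of $\xi_j$, and hence of $\delta_j$, have ratio $1+o(1)$. Thus (8) gives $|e_j-e_*|=O(\delta_j+8^{-j})$, and (9) becomes
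$$\int_{\text{cycle }j}(\varphi+\kappa\xi)\,dt=-\frac{D_j}{\sigma}\eta_j|\xi_j|+O\big(r|\xi_j|+2^{-j}|\xi_0|^{3/2}\big). \tag{10}$$
By symmetry, (10) also holds on intervals with $\xi<0$.

Let $\mathcal R$ be the part of $[0,t_1]$ outside these complete cycles. Its total length is $o(1)$. After the initial segment, each window and its adjacent leftover pieces contribute $O_*(r^2)$ to $\int|\varphi+\kappa\xi|\,dt$. The initial segment and the first and last leftover pieces contribute $O_*(r^{3/2})$. Therefore
$$\int_{\mathcal R}|\varphi+\kappa\xi|\,dt=O_*(r^{3/2}). \tag{11}$$
Every interval except possibly the first has $|\xi_0|=r^{3/2}$. Hence the terms $2^{-j}|\xi_0|^{3/2}$, summed over all intervals, total $O(r^{3/2})$. Since cycle durations are comparable to $\sqrt{|\xi_j|}$, summing over all cycles also gives
$$\sum_j|\xi_j|=O(T\sqrt r). \tag{12}$$

*Step 4: the spring.* By (10)–(12), $\int_0^t(\varphi+\kappa\xi)\,dt=o(r)$ uniformly for $t\le t_1$. By (7) and Grönwall's inequality, $(\xi,\eta)$ stays within $o(r)$ of the solution of $\ddot\xi=-\kappa\xi$ with the same initial data. Hence $V=(1+o(1))r^2$. By continuity, our assumption on $V$ holds on all of $[0,T+1]$.

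Let $t_1$ now be the first crossing after $T$. This harmonic motion has period less than $4$, and the cycles cover all but $o(1)$ of the time. Comparing with a Riemann sum for $\int\eta^2\sqrt{|\xi|}\,dt$ gives
$$\sum_j\eta_j^2|\xi_j|\ge c_1Tr^{5/2} \tag{13}$$
for an absolute constant $c_1>0$.

*Step 5: the damper.* By (7),
$$\dot V=2\eta(\varphi+\kappa\xi)+O_*(r^3).$$
During cycle $j$ we have $\eta=\eta_j+O(|\xi_j|^{3/2})$. Replacing $\eta$ by $\eta_j$ in the integral over that cycle therefore costs $O(|\xi_j|^3)=O(r^2|\xi_j|)$. Using (10)–(13),
$$V(t_1)-V(0)\le\Big(-\frac{4c_1T}{\sigma}+C_1T+C_*\Big)r^{5/2},$$
where $C_1$ is absolute and $C_*$ does not depend on $T$.

Choose $\sigma_0$ small enough that $4c_1/\sigma_0\ge C_1+1$, and then take $T\ge C_*+1$. This gives the claimed decrease. Finally, Step 1 and $|\xi|\le\sqrt V/2$ give $E\le100Z\le100\sqrt V$. ∎

**Completion of the proof.** Suppose a crossing has $E>100\sqrt V$. During the next swing $|\xi|\le E/200+o(E)$, so (S1) gives $E'\le E/2$. Meanwhile $\sqrt V$ changes by $O_*(E^{3/2})$. If this case persists forever, the solution reaches $0$ in finite time. Otherwise we reach a crossing where Lemma A.3 applies, with $r=O_*(E+\sqrt V)$ in terms of the initial values.

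Lemma A.3 then applies repeatedly, over blocks of duration at most $T+1$. The values $r_N$ at the starts of the blocks satisfy
$$r_{N+1}^{-1/2}\ge r_N^{-1/2}\big(1-r_N^{1/2}\big)^{-1/4}\ge r_N^{-1/2}+\tfrac14,$$
so $r_N\le16/N^2$. During block $N$, we have $|x|+|\theta|=O_*(r_N)$ and $|v|+|\omega|=O_*(\sqrt{r_N})$. This proves the stated rates.

All these bounds tend to zero with the initial state. This gives Lyapunov stability and shows that no solution leaves the origin. The claims about switching and uniqueness were proved in the discussion of swings. ∎

### A.6 Proof of Theorem 3.2

Near the origin, a tree is constant on each of the sixteen open orthants. All eight orthants with $x>0$ touch the points $(x,0,0,0)$ with $x>0$. Unless their forces share a strict sign, zero lies in their convex hull, and these points are Filippov equilibria arbitrarily close to the origin. The same holds for $x<0$. So we may assume that the force has a strict sign on each side of $x=0$.

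If the two signs agree, then $\dot v$ has a fixed sign and is bounded away from zero near the origin, so every solution leaves a fixed neighborhood.

If the signs differ, the Filippov inclusion allows every sufficiently small force on $x=0$. This includes the force $m_pl\sin\theta\,\big((g/L)\cos\theta-\omega^2\big)$, which keeps $x=v=0$. Under it $L\ddot\theta=g\sin\theta$, so the pole falls from arbitrarily small initial angles. ∎
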